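# Riemannian Flow Matching Can Need Exponentially Many Euler Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Riemannian flow matching (RFM) generates samples on a manifold by following a velocity field with geodesic Euler steps. The known explicit total variation (TV) rate in nonpositive curvature involves an exponential moment of the data. We show that on general Hadamard manifolds such a dependence cannot be removed, even when the velocity field is exact. In every dimension $d\ge3$ we give homogeneous manifolds with sectional curvature arbitrarily close to $-1$, and data at distance $R$ from the center of a Riemannian Gaussian prior, on which the sampler loses an atom of mass $1/3$. The loss occurs on every time grid with mesh at most $R^{-3}$ and at most $e^{cR}$ steps. The TV error is then at least $1/3-o(1)$, and the Wasserstein error is of order $R$. We also prove that $e^{O(R)}$ steps suffice on any Hadamard manifold of bounded geometry. With constant step size, the iteration complexity on our examples is therefore $e^{\Theta(R)}$.

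## 1 Introduction

Flow matching joins a prior sample to an independent data sample by a path, and averages the velocities of all paths through a given point at a given time. The resulting ODE carries the prior to the data law. On a Riemannian manifold the paths are geodesics, and the ODE is usually solved by Euler steps along the exponential map (Chen and Lipman, 2024). The cost of sampling is the number of these steps.

Guan, Balasubramanian and Ma (2026) gave the first TV analysis of this sampler. Their Theorem 2 covers Hadamard manifolds of bounded curvature, in terms of regularity constants of the velocity field. On positive definite matrices they bound these constants by an exponential moment of the data, so their step count is exponential in the data radius $R$. In Euclidean space the dependence on $R$ is only logarithmic for comparable samplers (Li et al., 2024). It is natural to ask whether a better analysis would give a bound polynomial in $R$ on every sufficiently regular Hadamard manifold.

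We show that it would not. Our manifolds are analytic, homogeneous and as close to hyperbolic space as desired. The data consist of an atom and a short arc, at distance of order $R$ from each other. Halfway through the flow, the mass bound for the arc sweeps across the mass bound for the atom. The exact flow responds by exchanging particles between the two. The Euler scheme carries out only one direction of this exchange, and the atom is left empty.

**Related works.** Upper bounds for Riemannian diffusion models were obtained by De Bortoli et al. (2022) and Xu et al. (2026). For RFM, the closest work is Guan et al. (2026), whose sampler, prior and conditional density formula we use. Cai, Zhao and Liu (2026) observe that geodesic Euler steps are exact when the endpoints are coupled by the optimal transport map. We study the standard independent coupling, for which we know of no earlier superpolynomial lower bound.

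In Euclidean space, Li et al. (2024) prove a TV rate of $d/N$, up to logarithms, for $N$ steps of the probability flow sampler, provided the data radius is polynomial in $N$. Our upper bound uses their idea of comparing densities across a single step. Euclidean negative results include the query lower bounds of Xun and Price (2026) and the examples of Zhou (2026), in which a small velocity error destroys Wasserstein convergence. In our construction the dimension is fixed and the velocity has no error.

Negative curvature is also known to obstruct acceleration in geodesically convex optimization (Hamilton and Moitra, 2021; Criscitiello and Boumal, 2022). Those arguments rest on volume growth, while ours rests on the coupling of two unequal rates of contraction. The manifolds we use belong to the family classified by Heintze (1974).

## 2 Basics and Problem Formulation

### 2.1 Riemannian Geometry Basics

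A Hadamard manifold $M$ is complete, simply connected and nonpositively curved. Its exponential maps $\operatorname{Exp}_z$ are diffeomorphisms, with inverses $\operatorname{Log}_z$. We write $\operatorname{dist}$ for distance and $B(o,R)$ for the closed ball. We say that $M$ has *bounded geometry* if the curvature tensor and each of its covariant derivatives are bounded. Homogeneous manifolds have this property. The comparison results we need are listed in Appendix A.1.

### 2.2 Riemannian Flow Matching

Fix $o\in M$ and $\beta>0$. The prior $\pi_0$ has density
$$p_0(z)\propto \exp\big(-\beta\operatorname{dist}(z,o)^2\big).$$
Guan et al. (2026) take $\beta=d=\dim M$. Let $X_0\sim\pi_0$ and $X_1\sim\pi_1$ be independent, and put $X_t=\operatorname{Exp}_{X_0}(t\operatorname{Log}_{X_0}X_1)$. Denote the law of $X_t$ by $\pi_t$ and, for $t<1$, its density by $p_t$.

If $X_1=b$ and $X_t=z$, then $X_0$ equals the *source*
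$$\Psi_b=\operatorname{Exp}_z\Big(-\frac{t}{1-t}\operatorname{Log}_zb\Big),$$
which lies at distance $L_b=\frac{t}{1-t}\operatorname{dist}(z,b)$ from $z$. The conditional density of $X_t$ given $X_1=b$ is
$$p_t(z\mid b)=p_0(\Psi_b)J_b,\qquad J_b=\frac1{1-t}\exp\Big(\int_{[z,\Psi_b]}\Delta\operatorname{dist}(\cdot,b)\Big).\tag{1}$$
This is Lemma E.1 of Guan et al. (2026), with the Jacobian of $z\mapsto\Psi_b$ computed in polar coordinates about $b$. The exact velocity field is
$$v(t,z)=\frac1{1-t}\int\operatorname{Log}_zb\;w_{t,z}(db),\qquad w_{t,z}(db)=\frac{p_t(z\mid b)\,\pi_1(db)}{p_t(z)}.$$

Given a grid $0=t_0<\dots<t_N=T\le1$ with steps $h_k=t_{k+1}-t_k$, the sampler is
$$z_0\sim\pi_0,\qquad z_{k+1}=\operatorname{Exp}_{z_k}\big(h_kv(t_k,z_k)\big).$$
We write $\hat\pi_T$ for the law of $z_N$. Taking $T<1$ corresponds to early stopping.

## 3 Total Variation Lower Bounds: Homogeneous Manifolds

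Let $d\ge3$, $n=d-1$ and $\eta\ge0$. Define the $n\times n$ matrices
$$D(s)=\operatorname{diag}\big(e^s,\dots,e^s,e^{(1+\eta)s}\big),\quad Q=I+\tfrac12(e_1e_n^\top+e_ne_1^\top),\quad H(s)=D(s)QD(s).$$
Let $M_\eta$ be $\mathbb R\times\mathbb R^n$, with points $(s,x)$, origin $o=(0,0)$ and metric
$$ds^2+dx^\top H(s)^{-1}dx .$$
The maps $(s,x)\mapsto(s+r,D(r)x+w)$ form a simply transitive group of isometries. At $\eta=0$ this is hyperbolic space, and the curvature at $o$ is continuous in $\eta$. Hence all sectional curvatures tend to $-1$ as $\eta\to0$.

Fix $\eta_0\le1/100$ so that, for $\eta\le\eta_0$, the curvature lies in $[-1.21,-0.81]$ and the function $-s$ is convex. Then $M_\eta$ is a Hadamard manifold of bounded geometry.

**Assumption 1 (Time grid).** The stopping time satisfies $T\in[3/4,1]$, and $\max_kh_k\le R^{-3}$.

Apart from this polynomial bound on the mesh, the grid is arbitrary. It may be chosen with full knowledge of the target.

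**Theorem 1.** *Fix $d\ge3$, $\beta>0$ and $0<\eta\le\eta_0$. For every large $R$ there is a probability measure $\pi_1$ on the sphere of radius $R$ about $o$ in $M_\eta$, with an atom $b_0$ of mass $1/3$, that has the following property. Uniformly over all grids satisfying Assumption 1 with $N\le e^{\eta R/20}$, as $R\to\infty$,*
$$\operatorname{TV}(\pi_T,\hat\pi_T)\ge\tfrac13-o(1),\qquad \mathbb P\big(\operatorname{dist}(z_N,b_0)\ge\eta R/5\big)=1-o(1).$$
*In particular, $W_1(\pi_1,\hat\pi_T)\ge\eta R/16$ for large $R$.*

The theorem includes $T=1$, where the exact flow returns $\pi_1$. The failure is thus visible at large scale, and not only in TV. Since one target serves all grids, the result also applies to random grids of this class that are independent of $z_0$.

**Remark 1.** For a given grid, the target may be replaced by one with a smooth density. Suppose targets supported in a common compact set converge weakly to $\pi_1$. By (1), the fields $v(t_k,\cdot)$ converge locally uniformly, so $z_N$ converges for each $z_0$. For $T<1$ the densities $p_T$ also converge in $L^1$. The separating sets in our proof are open, so the lower bounds survive a sufficiently small smoothing.

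## 4 Total Variation Rates: Bounded Geometry

The next result shows that exponential dependence is the worst possible behavior. It requires no regularity assumption on $v$.

**Theorem 2.** *Let $M$ be a Hadamard manifold of bounded geometry, and fix $\beta>0$ and $T<1$. There is $C=C(M,\beta,T)$ such that, for every $R\ge1$ and every $\pi_1$ supported in $B(o,R)$, the sampler with constant step $T/N$ satisfies*
$$\operatorname{TV}(\pi_T,\hat\pi_T)\le\frac{\exp\big(C(R+\sqrt{\log N})\big)}{N}.$$

**Proposition 4.1.** *Let $M=M_\eta$ with $0<\eta\le\eta_0$, fix $T\in[3/4,1)$, and use constant steps.*

1. *For every large $N$, some target supported in $B(o,20\eta^{-1}\log N)$ has TV error greater than $1/4$.*
2. *Let $N^*(R)$ be the least integer such that every $N\ge N^*(R)$ gives TV error at most $1/4$ for all targets in $B(o,R)$. Then $e^{\eta R/20}\le N^*(R)\le e^{CR}$ for large $R$.*
3. *Let $\psi\ge0$ and $p,\gamma>0$. Suppose that, for all $N$ and all compactly supported targets,*
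$$\operatorname{TV}(\pi_T,\hat\pi_T)\le\big(\mathbb E\,\psi(\operatorname{dist}(X_1,o))\big)^pN^{-\gamma}.$$
*Then $\psi(R)\ge c\,e^{\gamma\eta R/(20p)}$ for some $c>0$ and all large $R$.*

Part 3 says that a polynomial rate valid on Hadamard manifolds of bounded curvature must involve an exponential moment. The constants in Theorem 2 of Guan et al. (2026) therefore cannot be bounded in general by a power of a subexponential moment.

We make no such claim for symmetric spaces, including $\mathrm{SPD}(n)$. There the Jacobi equation decouples in a parallel frame, and the coupling used below is absent.

## 5 Proof Sketch and Intermediate Results

Call $s$ the *level* of the point $(s,x)$, and write $x=(x',y)$ with $y=x_n$. The proof of Theorem 1 has three steps.

1. *(Reduction.)* Up to a level slightly above $R/2$, the sampler is a scalar recursion for $y$. In this coordinate the mass bound for the atom occupies a fixed tube of width $O(1)$. The mass bound for the arc occupies a moving band.
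2. *(Crossing.)* Near level $R/2$, the band has exponentially large width and speed, and it crosses the tube. Its flux is of order one, which drives the particles out of the tube. In the exact flow, particles from the band replace them. In the Euler scheme, almost all of those particles jump over the tube.
3. *(No return.)* Once a particle is carried away by the band, the posterior weight of the atom stays negligible.

From here through Appendix B, $R$ is large and $\varepsilon>0$ is small and fixed. Constants $c,C>0$ may depend on $d,\beta,\eta,\varepsilon$, but not on $R$, the grid or the step index. A quantity is *negligible* if it is $O(e^{-cR^2})$.

### 5.1 The Target Distribution

Translations in $x$ are isometries, so the momentum $m=H(s)^{-1}\dot x$ is constant along geodesics. A nearly vertical geodesic has $dx/ds\approx H(s)m$. Put
$$G(s)=\int_{-\infty}^sH(r)\,dr,\qquad \ell=R/2,\qquad \Lambda=e^{\eta\ell/2},\qquad \delta=\Lambda^{-1/3},$$
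$$a(s)=\Lambda e^{(2+\eta)(s-\ell)},\qquad \varphi(s)=e^{\eta(s-\ell)},\qquad \theta(s)=e^{-(1+\eta)s}a(s).$$
The hypothesis on $N$ reads $N\le\Lambda^{1/5}$.

Let the label $\xi$ have law $\nu=\frac13\delta_0+\frac23\operatorname{Unif}[1,2]$. Set $m_0=0$, and for $\xi\in[1,2]$ set
$$m_\xi=-2(2+\eta)\,\xi\,\Lambda e^{-(2+\eta)\ell}e_1+(2+2\eta)\,\Lambda e^{-(2+2\eta)\ell}e_n.$$
Let $\gamma_\xi$ be the unit-speed geodesic that leaves $o$ upward with momentum $m_\xi$. **The target $\pi_1$ is the law of $b_\xi=\gamma_\xi(R)$.** Its atom is $b_0=(R,0)$.

The last coordinate of $G(s)m_\xi$ is
$$Y_0(s)=0,\qquad Y_\xi(s)=a(s)\big(\varphi(s)-\xi\big)\quad(1\le\xi\le2).\tag{2}$$
The *band* is the interval $\{Y_\xi(s):1\le\xi\le2\}$. It lies below $0$ while $\varphi<1$ and above $0$ once $\varphi>2$. This change of sides needs both $\eta\ne0$ and the off-diagonal entry of $Q$.

We use three levels $\sigma_1<\sigma_2<\sigma$:
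$$\sigma_1=\ell-\frac{\log2}{\eta},\qquad \sigma_2=\ell+\frac{\log\Lambda}4,\qquad \sigma=R-\frac{\log(20\Lambda)}{1+\eta}.$$
For $\xi\in[1,2]$,
$$D(s)m_\xi=\theta(s)\big(-2(2+\eta)\xi\, e_1+(2+2\eta)\varphi(s)\,e_n\big).\tag{3}$$
Since $\theta(s)\varphi(s)=\frac1{20}e^{-(1+\eta)(\sigma-s)}$, we have $|D(s)m_\xi|\le1/4$ for $s\le\sigma$.

### 5.2 Reduction to One Dimension

Write $z_0=(\omega,y_0)$ with $\omega=(s_0,x_0')$. Restrict $\omega$ to a compact set of prior probability at least $1-\varepsilon$. Let $\kappa$ and $K$ be the conditional density and distribution function of $y_0$ given $\omega$. The volume form does not depend on $x$, so $\kappa(y)\propto p_0(\omega,y)$.

Given $\omega$, the variable $u=K(y_0)$ is uniform. We restrict it to $\mathcal J_{2\varepsilon}$, where
$$\mathcal J_\varepsilon=[\varepsilon,\tfrac23-\varepsilon]\cup[\tfrac23+\varepsilon,1-\varepsilon].$$
These restrictions discard probability at most $9\varepsilon$ and confine $z_0$ to a compact set.

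Define
$$\bar s_k=s_0+t_k(R-s_0),\qquad \lambda_k=\bar s_{k+1}-\bar s_k=O(R^{-2}).$$
Let $k_i$ be the first index with $\bar s_k\ge\sigma_i$, for $i=1,2$. Then $t_{k_2}<0.6$. Write $a_k=a(\bar s_k)$, $\varphi_k=\varphi(\bar s_k)$ and $\Delta_kf=f(\bar s_{k+1})-f(\bar s_k)$. Let $w_k$ be the posterior law of $\xi$ at $(t_k,z_k)$, and let $q_k=w_k(\{0\})$. Finally, put
$$F_k(y)=\int K\big(y-Y_\xi(\bar s_k)\big)\,\nu(d\xi),\qquad \rho_k=F_k'.$$

**Lemma 5.1.** *For $k\le k_2$ we have $s_k=\bar s_k+O(e^{-\ell})$ and $x_k'=x_0'+O(\Lambda^{-2/5})$. For $k<k_2$,*
$$w_k(d\xi)=(1+O(\delta))\,\frac{\kappa(y_k-Y_\xi(\bar s_k))}{\rho_k(y_k)}\,\nu(d\xi),\tag{4}$$
$$y_{k+1}=y_k+\int\Delta_kY_\xi\;w_k(d\xi)+O(\delta\lambda_k).\tag{5}$$

### 5.3 Discretization Analysis

Before the crossing, the scheme nearly preserves quantiles. The derivative bound in the next lemma prevents particles from concentrating on the rare positions from which they would land in the tube.

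**Lemma 5.2.** *For each $\omega$ there is a map $U$ on $\mathcal J_{2\varepsilon}$ with $|U(u)-u|+|U'(u)-1|\le C/R$ such that*
$$F_{k_1}(y_{k_1})=U(u)+O(R\delta).$$
*If $u>2/3$, then $|y_{k_1}|\le C$. If $u<2/3$, then $y_{k_1}$ is within distance $C$ of the band.*

**Lemma 5.3.** *For each $\omega$, and for all $u\in\mathcal J_{2\varepsilon}$ outside a set of measure $O(R\Lambda^{-2/15})$, the point $y_{k_2}$ lies in the band.*

### 5.4 The Flow After the Crossing

**Lemma 5.4.** *Suppose that $y_{k_2}$ lies in the band. Then for $k_2\le k\le N$,*
$$\operatorname{dist}\big(z_k,\gamma_1(\bar s_k)\big)\le\Lambda^{-1/2},$$
*and $q_k$ is negligible whenever $t_k<1$.*

Appendix A contains the geometric estimates. Appendix B proves these lemmas and Theorem 1. Appendix C proves Theorem 2 and Proposition 4.1.

---

# Appendix

## A Geometric Estimates

### A.1 Comparison Theorems

We use the following standard facts about Hadamard manifolds with curvature in $[-1.21,-0.81]$ (Cheeger and Ebin, 1975; Bridson and Haefliger, 1999).

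**(G1)** $\operatorname{Log}_z$ is $1$-Lipschitz, and $\operatorname{Exp}_z$ is $C$-Lipschitz on the unit ball. The distance between two geodesics is convex, as is the distance to a convex set. Triangles have angle sum at most $\pi$, and each side is at least as long as the Euclidean law of cosines predicts.

**(G2)** At distance $r$ from $b$, the Hessian of $\operatorname{dist}(\cdot,b)$ vanishes radially. Its other eigenvalues lie in $[\max(0.9,1/r),\,1.1+1/r]$. By (1),
$$(1-t)^{-d}\le J_b\le(1-t)^{-d}e^{CL_b}.\tag{6}$$

**(G3)** Consider the excess $\operatorname{dist}(P,z)+\operatorname{dist}(z,P')-\operatorname{dist}(P,P')$. If the angle $\angle PzP'$ is bounded below by a positive constant, the excess is bounded above. If the distance from $z$ to $[P,P']$ is bounded below by a positive constant, so are the excess and $\pi-\angle PzP'$.

**(G4)** Let $f(\tau)$ be the distance between two unit-speed geodesics that leave a point at angle $\alpha$. The ratio $\sinh(\varkappa f(\tau)/2)/\sinh(\varkappa\tau)$ starts at $\sin(\alpha/2)$. It is nondecreasing for $\varkappa=0.9$ and nonincreasing for $\varkappa=1.1$.

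### A.2 Ascending Geodesics

Put $\|W\|_s=|D(s)^{-1}W|$. This is comparable to the length of the horizontal vector $W$ at level $s$. For $r\le s$,
$$e^{-(1+\eta)(s-r)}\|W\|_r\le\|W\|_s\le e^{-(s-r)}\|W\|_r.\tag{7}$$

Let $\mu_m(s)^2=m^\top H(s)m$. An ascending geodesic with momentum $m$ and arclength $\tau$ satisfies
$$\frac{dx}{ds}=\frac{H(s)m}{\sqrt{1-\mu_m(s)^2}},\qquad \frac{d\tau}{ds}=\frac1{\sqrt{1-\mu_m(s)^2}}.\tag{8}$$
Denote its unit tangent at $z$ by $E_m(z)$, and write $E_\xi=E_{m_\xi}$. For $s\le\sigma$, let $\mathsf X_\xi(s)$ and $\tau_\xi(s)$ be the horizontal position and the parameter of $\gamma_\xi$ as it ascends through level $s$.

Both $D(s)^{-1}dx/ds$ and $d\tau/ds$ are fixed smooth functions of $D(s)m$ on $\{|D(s)m|\le1/2\}$. Integrating (8), and using (3) and (7), gives the following for $0\le s\le\sigma$ and $\xi\in[1,2]$, where $\mu=\theta(s)(1+\varphi(s))$:
$$\|\mathsf X_\xi(s)\|_s\le C\mu,\quad \|\mathsf X_\xi(s)-(G(s)-G(0))m_\xi\|_s\le C\mu^3,\quad 0\le\tau_\xi(s)-s\le C\mu^2,\tag{9}$$
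$$\|\mathsf X_\xi(s)-\mathsf X_1(s)\|_s+|\tau_\xi(s)-\tau_1(s)|+|E_\xi-E_1|\le C\theta(s).\tag{10}$$
The last term is evaluated at any point of level $s$. At bounded levels, $|\mathsf X_\xi(s)|+|\tau_\xi(s)-s|\le Ce^{-2\ell}$.

**Lemma A.1.** *Let $z=(s,\mathsf X_\xi(s)+W)$ with $s\le\sigma-1$. Consider a geodesic whose unit tangent at $z$ is within $\alpha\le c$ of $E_\xi(z)$. It ascends through every level $r\le s+1$, at horizontal position*
$$\mathsf X_\xi(r)+W+Z,\qquad \|Z\|_s\le C\alpha\min(1,|r-s|).$$
*Its length between levels $r$ and $s$ is $|\tau_\xi(s)-\tau_\xi(r)|+O(\alpha)$.*

**Proof.** Its momentum $m$ satisfies $|D(r)(m-m_\xi)|\le C\alpha e^{r-s}$ for $r\le s+1$. Subtract the two instances of (8) and integrate, using $\|\cdot\|_s\le C\|\cdot\|_r$. ∎

**Lemma A.2.** *Let $z=(s,\mathsf X_\xi(s)+W)$ with $s\le\sigma-1$, and suppose $\alpha=\|W\|_\sigma\le c$. The unit vector from $z$ toward $b_\xi$ is $E_\xi(z)+O(\alpha)$, and*
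$$\operatorname{dist}(z,b_\xi)=R-\tau_\xi(s)+O(R\alpha).$$

**Proof.** Let $P=(\sigma,\mathsf X_\xi(\sigma))$, and let $P'$ be its translate by $W$. The horizontal segment from $P$ to $P'$ has length $O(\alpha)$. The fields $E_\xi$ and $-\operatorname{grad}\operatorname{dist}(\cdot,b_\xi)$ agree at $P$. Along the segment both have bounded covariant derivative, the first by homogeneity and the second by (G2). So they differ by $O(\alpha)$ at $P'$.

The translate of $\gamma_\xi$ by $W$ joins $z$ to $P'$ with tangent $E_\xi$. The triangle $zP'b_\xi$ therefore has angle $\pi-O(\alpha)$ at $P'$, and hence angle $O(\alpha)$ at $z$. By (G1),
$$\operatorname{dist}(z,P')+\operatorname{dist}(P',b_\xi)\cos(C\alpha)\le\operatorname{dist}(z,b_\xi)\le\operatorname{dist}(z,P')+\operatorname{dist}(P',b_\xi).$$
The right side is $R-\tau_\xi(s)+O(\alpha)$. ∎

### A.3 The Prior and the Target

**Lemma A.3.** *Let $|s|\le C$. Then*
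$$\operatorname{dist}(o,(s,x))\ge\frac2{1+\eta}\log(1+|x_n|)-C.$$
*If $r\ge0$ and $\|x\|_r\le C$, then $\operatorname{dist}(o,(s,x))\le2r+C$.*

**Proof.** Since $Q_{nn}=1$, the projection $(s,x)\mapsto(s,x_n)$ is $1$-Lipschitz onto the plane with metric $ds^2+e^{-2(1+\eta)s}dy^2$. In that hyperbolic plane, the distance from $(0,0)$ to $(0,y)$ is $\frac2{1+\eta}\operatorname{arsinh}\frac{(1+\eta)|y|}2$. For the upper bound, climb to level $r$, move horizontally and descend. ∎

The first two $y$-derivatives of $\operatorname{dist}(o,(\omega,y))^2$ are $O(1+\operatorname{dist}(o,(\omega,y)))$ by (G2). Thus, uniformly in our range of $\omega$,
$$\kappa(y)+|\kappa'(y)|+|\kappa''(y)|\le C\exp\big(-c\log^2(1+|y|)\big),\tag{11}$$
and $\kappa$ is bounded below on bounded sets. In particular, $\kappa(y)$ is negligible for $|y|\ge\Lambda^{1/4}$.

**Lemma A.4.**

1. *$\operatorname{dist}(b_\xi,b_1)\le\Lambda^{-2/3}$ for $\xi\in[1,2]$.*
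2. *For each constant $C_1$ there is $c>0$ such that $\gamma_1(\tau)$ is at distance at least $c$ from the axis $\{x=0\}$ for all $\tau\ge\sigma-C_1$.*
3. *$\operatorname{dist}(b_0,\gamma_1(\tau))\ge\eta R/5+2$ for $0\le\tau\le R$.*

**Proof.** By (10) and (G4), $\operatorname{dist}(b_\xi,b_1)\le C\theta(\sigma)e^{1.1(R-\sigma)}$. Here $\theta(\sigma)=1/(20\varphi(\sigma))\le C\Lambda^{-2+\eta}$ and $e^{R-\sigma}\le C\Lambda$. This proves part 1.

Take $s=\sigma-C_2$, with $C_2$ a sufficiently large constant. By (2) and (9), the last coordinate of $\mathsf X_1(s)$ is at least $a(s)\varphi(s)/2$. So $\|\mathsf X_1(s)\|_s\ge c$, and by homogeneity this point has distance at least $c'>0$ from the axis. The distance to the axis is convex along $\gamma_1$ and vanishes at $\tau=0$. It is therefore nondecreasing, which proves part 2.

Part 2 and (G4) give
$$\operatorname{dist}(b_0,b_1)\ge2(R-\sigma)-C\ge\frac{\eta R}{2(1+\eta)}-C.$$
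Finally, $\operatorname{dist}(\gamma_1(\tau),b_1)=R-\tau\le\operatorname{dist}(\gamma_1(\tau),b_0)$. The last distance is thus at least $\frac12\operatorname{dist}(b_0,b_1)$. ∎

## B Proof of Main Theorem

### B.1 Proof of Lemma 5.1

Put $\chi=e^{-1.9\ell}$. We argue by induction in the region
$$-C\le s\le\sigma_2+1,\qquad |x|\le\Lambda^2.\tag{12}$$
There $\mu_{m_\xi}(s)\le e^{-\ell}$ and $|G(s)m_\xi|\le\Lambda^{1.6}$. By (9), $\mathsf X_\xi(s)=G(s)m_\xi+O(\chi)$ and $\tau_\xi(s)=s+O(\chi)$. Also $\|x-\mathsf X_\xi(s)\|_\sigma\le C\Lambda^2e^{-\sigma}\le\chi$. Lemma A.2 gives, for every label,
$$\operatorname{Log}_zb_\xi=(R-s)\big(E_\xi(z)+O(\chi)\big).\tag{13}$$

*The step.* The horizontal part of $E_m$ is linear in $m$, and here its vertical part is $1+O(\chi)$. With $\bar m=\int m_\xi\,w_k(d\xi)$, we obtain
$$h_kv(t_k,z_k)=h_k\frac{R-s_k}{1-t_k}\big(E_{\bar m}(z_k)+O(\chi)\big).$$
By (8), $s_{k+1}-s_k=h_k\frac{R-s_k}{1-t_k}(1+O(\chi))$. The ratio $(R-s_k)/(1-t_k)$ thus changes by a factor $1+O(h_k\chi)$ in each step. Consequently
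$$s_k=\bar s_k+O(R\chi),\qquad s_{k+1}-s_k=\lambda_k(1+O(\chi)).$$
Since $e^{(1+\eta)s}\chi\le e^{-0.8\ell}$ in (12), equation (8) also gives
$$x_{k+1}-x_k=(\Delta_kG)\,\bar m+O(\lambda_ke^{-\ell/2}).\tag{14}$$
The last coordinate of (14) is (5).

The first coordinates of $H(s)m_\xi$ and $G(s)m_\xi$ are $O(\Lambda^{-1}e^{2(s-\ell)}(1+\varphi(s)))$, and their coordinates $2,\dots,n-1$ vanish. This bound and its integral up to $\sigma_2+1$ are $O(\Lambda^{-2/5})$. Summing (14) gives $x_k'=x_0'+O(\Lambda^{-2/5})$ and $|y_k|\le C\Lambda^{1.6}$. The iterates therefore remain in (12).

*The source.* By (13), $L_{b_\xi}=\bar s_k-s_0+O(R\chi)$. Following the geodesic backward with Lemma A.1 gives, in coordinates,
$$\Psi_{b_\xi}=\big(\omega,\;y_k-Y_\xi(\bar s_k)\big)+O(\Lambda^{-2/5}).$$
This point has bounded level and lies within $O(R)$ of $o$. Hence
$$p_0(\Psi_{b_\xi})=\big(1+O(R\Lambda^{-2/5})\big)\,p_0\big(\omega,y_k-Y_\xi(\bar s_k)\big).$$

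*The Jacobian.* It remains to show that $J_{b_\xi}$ is independent of $\xi$ up to a factor $1+O(\delta)$. By (13), the geodesic through $z_k$ and $b_\xi$ has momentum $O(\chi)$. At levels up to $1.5\ell$ on its ascending part, its angle with the vertical is therefore at most $\zeta=e^{-\ell/3}$. It reaches level $1.5\ell$ more than one unit before $b_\xi$.

Put $f=\operatorname{dist}(\cdot,b_\xi)$, $S=\operatorname{Hess}f$, $S_0=\operatorname{Hess}(-s)$ and $V=S-S_0$. Both $f$ and $-s$ have unit gradient, so each Hessian satisfies the Riccati equation along its own gradient lines. The tensor $S_0$ is invariant, positive semidefinite, and has trace $n+\eta$. Along our geodesic the two gradients differ by $O(\zeta)$. Subtracting the Riccati equations, and differentiating in the downward direction, gives
$$V'=-SV-VS_0+O(\zeta).$$
We have $V\operatorname{grad}f=O(\zeta)$. So (G2) implies $\operatorname{tr}(VSV)\ge0.9|V|^2-C\zeta^2$ in the Hilbert–Schmidt norm. Since $\operatorname{tr}(V^2S_0)\ge0$, it follows that
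$$(|V|^2)'\le-|V|^2+C\zeta^2.$$
At level $1.5\ell$ we have $|V|\le C$, and $z_k$ is at least $0.4\ell$ further down. Thus $|V|\le Ce^{-\ell/5}$ on $[z_k,\Psi_{b_\xi}]$. By (1),
$$J_{b_\xi}=\frac{e^{(n+\eta)(\bar s_k-s_0)}}{1-t_k}\big(1+O(Re^{-\ell/5})\big),$$
which proves (4). ∎

### B.2 Proof of Lemma 5.2

Fix $k\le k_1$ and $y$ with $F_k(y)\in\mathcal J_\varepsilon$. Write $W_\xi=y-Y_\xi(\bar s_k)$. The band has length $a_k$ and lies below $-a_k/3$. Hence
$$F_k=\tfrac13K+\tfrac23\tilde F,\qquad \tilde F(y)=\int_1^2K(W_\xi)\,d\xi\ge K(y).$$
If $F_k(y)>2/3$, then $K(y)\in[\varepsilon,1-\varepsilon]$, so $|y|\le C$ and $\rho_k(y)\ge c$. If $F_k(y)<2/3$, then $\tilde F(y)\in[\varepsilon,1-\varepsilon]$, so $y$ is within $C$ of the band. In that case $\rho_k(y)\ge c/(1+a_k)$ and $|y|\ge a_k/3-C$. In both cases,
$$\int(1+|W_\xi|)^{-2}\,\nu(d\xi)\le C\rho_k(y).\tag{15}$$

Now let $k<k_1$. By (2),
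$$|\Delta_kY_\xi-\Delta_kY_{\xi'}|\le C\lambda_k|W_\xi-W_{\xi'}|$$
for all labels, including $0$. This is the estimate that fails during the crossing. Define
$$\Phi_k(y)=y+\frac1{\rho_k(y)}\int\Delta_kY_\xi\,\kappa(W_\xi)\,\nu(d\xi),\qquad g_\xi=\Phi_k(y)-y-\Delta_kY_\xi.$$
Then $\int g_\xi\kappa(W_\xi)\,d\nu=0$. By (11) and (15), $|g_\xi|\le C\lambda_k(1+|W_\xi|)$. Differentiation gives
$$\Phi_k'(y)=1-j,\qquad j=\frac1{\rho_k(y)}\int g_\xi\kappa'(W_\xi)\,d\nu=O(\lambda_k).$$
We expand to second order, bounding the remainders by (11) and (15):
$$F_{k+1}(\Phi_k(y))=\int K(W_\xi+g_\xi)\,d\nu=F_k(y)+O(\lambda_k^2),$$
$$\rho_{k+1}(\Phi_k(y))=\int\kappa(W_\xi+g_\xi)\,d\nu=\rho_k(y)\big(1+j+O(\lambda_k^2)\big).$$
The terms in $j$ cancel in the derivative of $U_k=F_{k+1}\circ\Phi_k\circ F_k^{-1}$. So $U_k$ is within $C\lambda_k^2$ of the identity in $C^1(\mathcal J_\varepsilon)$. Since $\sum_k\lambda_k^2\le C/R$, the composition $U=U_{k_1-1}\circ\dots\circ U_0$ has the stated bounds on $\mathcal J_{2\varepsilon}$.

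If $F_k(y_k)\in\mathcal J_\varepsilon$, then (4), (5) and (15) give
$$y_{k+1}-\Phi_k(y_k)=-\int g_\xi\,w_k(d\xi)+O(\delta\lambda_k)=O(\delta\lambda_k).$$
The functions $F_k$ are uniformly Lipschitz, so $F_{k+1}(y_{k+1})=U_k(F_k(y_k))+O(\delta\lambda_k)$. Also $F_0(y_0)=u+O(e^{-\ell})$. By induction, $F_k(y_k)$ stays in the same component of $\mathcal J_\varepsilon$ as $u$, and the accumulated error is $O(R\delta)$. The location of $y_{k_1}$ follows from the first paragraph. ∎

### B.3 Proof of Lemma 5.3

For $k_1\le k\le k_2$ we have $a_k\ge c\Lambda$. Define the label of the particle by
$$\xi_k=\varphi_k-y_k/a_k .$$
We must show that $\xi_{k_2}\in[1,2]$.

Suppose that $\xi_k$ lies in a fixed compact subinterval of $(1,2)$. The band then contributes $2/(3a_k)$ to $\rho_k(y_k)$, up to a negligible error. By (4),
$$1-q_k=(1+O(\delta))\frac2{a_k\kappa(y_k)+2},\qquad q_k\le Ca_k\kappa(y_k).\tag{16}$$
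The labels $\xi\in[1,2]$ with $a_k|\xi-\xi_k|>\Lambda^{1/4}$ have negligible total weight. For the other labels in $[1,2]$, $\Delta_kY_\xi=I_k+O(\Lambda^{1/4}\lambda_k)$, where
$$I_k=\Delta_kY_{\xi_k}=a_{k+1}\Delta_k\varphi+\Big(\frac{a_{k+1}}{a_k}-1\Big)y_k.$$
Thus (5) becomes
$$y_{k+1}-y_k=(1-q_k)\big(I_k+O(\Lambda^{1/4}\lambda_k)\big)+O(\delta\lambda_k),\tag{17}$$
$$\xi_{k+1}-\xi_k=q_kI_k/a_{k+1}+O(\Lambda^{1/4}\lambda_k/a_k).\tag{18}$$
The error terms in (18) sum to $O(\Lambda^{-3/4})$. By (16), the first term is negligible when $|y_k|\ge\Lambda^{1/4}$. So the label changes by only $O(\Lambda^{-3/4})$ over any run of steps on which $|y_k|\ge\Lambda^{1/4}$.

*Particles from the band miss the tube.* Let $u<2/3$. By Lemma 5.2 and (11), $F_{k_1}(y_{k_1})=\frac23(2-\xi_{k_1})+O(1/\Lambda)$. Hence
$$\xi_{k_1}=2-\tfrac32U(u)+O(R\delta)\in[1+\varepsilon,2-\varepsilon].$$
Discard those $u$ for which $|\xi_{k_1}-\varphi_k|\le\delta$ for some $k$. The numbers $\varphi_k$ do not depend on $u$, and $U'\ge1/2$. The discarded set therefore has measure
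$$O(NR\delta)=O(R\Lambda^{-2/15}).$$
This is the only use of the upper bound on $N$.

For the remaining $u$, induction on $k$ gives both $|\xi_k-\xi_{k_1}|\le C\Lambda^{-3/4}$ and
$$|y_k|=a_k|\varphi_k-\xi_k|\ge c\Lambda\delta\ge\Lambda^{1/4}.$$
Thus $\xi_{k_2}\in[1,2]$.

*Particles from the tube are removed.* Let $u>2/3$, and choose a constant $A$ with $|y_{k_1}|\le A-1$. For any constant $A'$, equations (4) and (5) give
$$|y_{k+1}-y_k|\le C_{A'}\lambda_k\qquad\text{if }|y_k|\le A'\text{ and }\varphi_k\le2.\tag{19}$$
Indeed, $\rho_k(y_k)\ge\kappa(y_k)/3$, the band contributes at most $1/a_k$ to the density, and $|\Delta_kY_\xi|\le Ca_k\lambda_k$.

While $\varphi_k\le1-\delta$ and $|y_k|\le A$, the band has negligible weight, and the increment is $O(\delta\lambda_k)$. Together with (19), this gives a constant $\varepsilon'\in(0,0.1)$ such that $|y_k|\le A$ up to and including the first index $k'$ with $\varphi_{k'}\ge1+\varepsilon'$. At that index, $\xi_{k'}=1+\varepsilon'+o(1)$.

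From $k'$ on, consider the conditions
$$y_k\ge-A,\qquad 1+\varepsilon'/2\le\xi_k\le1.9.\tag{20}$$
Under (20), $I_k\ge(1-o(1))a_k\Delta_k\varphi\ge c\Lambda\lambda_k$. So (16) and (17) imply
$$y_{k+1}-y_k\ge(2-o(1))\frac{\Delta_k\varphi}{\kappa(y_k)+2/a_k}.\tag{21}$$
In particular, $y_k$ increases. By (18), the label can fall by at most $O(\Lambda^{-3/4})$ in total. Also $\xi_k\le\varphi_k+A/a_k$. Hence (20) persists at least while $\varphi_k\le1.8$.

Choose $A'\ge\max(A,40)$ with $\kappa(y)\le y^{-2}/2$ for $y\ge A'$. While $y_k\le A'$, the increments tend to zero by (19). So (21) gives
$$K(y_{k+1})-K(y_k)\ge(2-o(1))\Delta_k\varphi.$$
Since $0\le K\le1$, the particle passes $A'$ before $\varphi_k$ has increased by $0.51$.

For $A'\le y_k\le\Lambda^{1/4}$, inequality (21) gives $y_{k+1}-y_k\ge y_k^2\Delta_k\varphi$. Crossing $[2^iA',2^{i+1}A')$ therefore increases $\varphi_k$ by at most $2^{-i}/A'+O(R^{-2})$. There are $O(R)$ such intervals, so the total increase is at most $2/A'+o(1)<0.1$.

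The particle thus passes $\Lambda^{1/4}$ at an index with $\varphi_k<1.75$. At that index $\xi_k<1.75$ as well. Afterwards $y_k$ keeps increasing, and the label changes by only $O(\Lambda^{-3/4})$. So (20) holds up to $k_2$. ∎

### B.4 Proof of Lemma 5.4

Call an index $k\ge k_2$ *early* if $\bar s_k\le\sigma-C_1$, where $C_1$ is a large constant chosen below. Call it *late* otherwise. For early $k$, put $W_k=x_k-\mathsf X_1(s_k)$. Let $W^0$ be $W_{k_2}$ with its last coordinate set to zero. By Lemma 5.1, $|W^0|\le C$. We prove the following statements together by induction.

- **(a)** $\epsilon_k:=\operatorname{dist}(z_k,\gamma_1(\bar s_k))\le\Lambda^{-1/2}$.
- **(b)** If $k$ is early, then $f_k:=\|W_k-W^0\|_{s_k}\le C\theta(s_k)$, with $C$ independent of $C_1$.
- **(c)** If $t_k<1$, then $q_k$ is negligible.

At $k=k_2$, the last coordinate of $W_k$ is $O(a_k)$ because $y_k$ lies in the band. This gives (b), and also $\epsilon_{k_2}\le Ce^{-\ell}$. For early $k$, statement (a) and (9) imply $s_k=\bar s_k+O(1)$.

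*Propagation of (a).* Put $r=h_k/(1-t_k)\le1$. The point $\gamma_1(\bar s_{k+1})$ lies a fraction $r$ of the way from $\gamma_1(\bar s_k)$ to $b_1$. By convexity, it is within $(1-r)\epsilon_k$ of $\operatorname{Exp}_{z_k}(r\operatorname{Log}_{z_k}b_1)$.

By (c), (G1) and Lemma A.4, the vectors $h_kv(t_k,z_k)$ and $r\operatorname{Log}_{z_k}b_1$ differ by at most $Cr\Lambda^{-2/3}$. Both have length at most $1$. Hence
$$\epsilon_{k+1}\le(1-r)\epsilon_k+Cr\Lambda^{-2/3}.$$
This keeps $\epsilon_k$ below $C\Lambda^{-2/3}$.

*Propagation of (b).* Let $k$ be early, $s=s_k$ and $\xi\in[1,2]$. By (7), (10) and $e^{-\sigma}\le\theta(s)$,
$$\|x_k-\mathsf X_\xi(s)\|_\sigma\le C\theta(s)+e^{s-\sigma}f_k.\tag{22}$$
Lemma A.2, (10) and (c) show that the Euler step has direction $E_1(z_k)+O(\theta(s)+e^{s-\sigma}f_k)$. By Lemma A.1 the level increases, and
$$f_{k+1}\le f_k+C(s_{k+1}-s_k)\big(\theta(s_k)+e^{s_k-\sigma}f_k\big).$$
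Since $\theta$ is a multiple of $e^s$ and $\int_{-\infty}^\sigma e^{s-\sigma}ds=1$, the discrete Gronwall inequality gives (b).

It remains to derive (c) from (a) and (b) at the same index. Write $z=z_k$, $L_\xi=L_{b_\xi}$ and $r_\xi=\operatorname{dist}(o,\Psi_{b_\xi})$. It suffices to prove
$$r_0-r_\xi\ge cR\qquad\text{for all }\xi\in[1,2].\tag{23}$$
Indeed, (23) gives $r_0\ge cR$ and $r_0^2-r_\xi^2\ge cRr_0$. Also $L_0\le r_0+2R\le Cr_0$. By (1) and (6),
$$q_k\le\exp(-\beta cRr_0+Cr_0),$$
which is negligible.

*Proof of (23) for early indices.* Evaluate $a,\varphi,\theta$ at $s=s_k$. The point $z$ is within $O(1)$ of $(s,0)$, and $1-t_k\ge c$. Thus $L_\xi=s+O(1)$ for every label, including $0$.

Let $\xi\in[1,2]$. By (22) and Lemmas A.2 and A.1, its source has bounded level. Its horizontal position is a bounded vector plus a vector $Z$ with $\|Z\|_s\le C\theta$. By (7), $\|Z\|_r\le C$ at $r=(\log a)/(1+\eta)\in[0,s]$. Lemma A.3 gives
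$$r_\xi\le\frac{2\log a}{1+\eta}+C.$$

Now consider the label $0$. Note that $\log\varphi\ge cR$, because $s\ge\sigma_2-O(1)$. By (b), (2) and (9),
$$y_k=a\varphi\big(1+o(1)+O(e^{-2C_1})\big),\qquad \|x_k\|_\sigma\le Ce^{-C_1}\theta\varphi.$$
By Lemmas A.2 and A.1, the source has bounded level, and its last coordinate is $y_k+O(e^{-C_1}a\varphi)$. Choose $C_1$ large enough that these lemmas apply and this coordinate is at least $a\varphi/2$. Lemma A.3 then gives
$$r_0\ge\frac{2\log(a\varphi)}{1+\eta}-C.$$
Subtracting the two bounds proves (23).

*Proof of (23) for late indices.* By (a) and Lemma A.4, $z$ is at distance at least $c$ from $[o,b_0]$. By (G3), the angle at $z$ between $o$ and $\Psi_{b_0}$ is bounded below, and
$$r_0\ge\operatorname{dist}(o,z)+L_0-C,\qquad \operatorname{dist}(o,z)+\operatorname{dist}(z,b_0)\ge R+c.$$
For $\xi\in[1,2]$ we have $\operatorname{dist}(o,z)+\operatorname{dist}(z,b_\xi)=R+o(1)$. Therefore
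$$L_0-L_\xi\ge\frac c{1-t_k}.$$
If $R-\bar s_k\le2$, then $1-t_k\le3/R$. In this case (23) follows from $r_\xi\le\operatorname{dist}(o,z)+L_\xi$.

Suppose instead that $R-\bar s_k>2$. On $\gamma_1$, the directions toward $o$ and $b_1$ are opposite. By (a), Lemma A.4, (G1) and (G2), the angle at $z$ between $o$ and $\Psi_{b_\xi}$ is $O(\Lambda^{-1/2})$. Both segments from $z$ have length at least $R/5$. By (G4), they stay within distance $1$ of each other for a length $\frac25\log\Lambda$. Hence
$$r_\xi\le\operatorname{dist}(o,z)+L_\xi-\tfrac45\log\Lambda+1,$$
and (23) follows again. ∎

### B.5 Proof of Theorem 1

By Lemma 5.3, the conclusions of Lemma 5.4 hold with probability at least $1-9\varepsilon-o(1)$, uniformly over the grids. On this event, Lemma A.4 gives $\operatorname{dist}(z_N,b_0)>\eta R/5$. Since $\varepsilon$ is arbitrary, this inequality has probability $1-o(1)$. Any coupling with $\pi_1$ must then move mass $1/3-o(1)$ a distance at least $\eta R/5$. This proves the Wasserstein bound, and the TV bound for $T=1$.

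For $T<1$, consider the open set $\mathcal S=\{z:w_{T,z}(\{b_0\})<1/R\}$. Lemma 5.4 gives $\hat\pi_T(\mathcal S)=1-o(1)$. On the other hand,
$$\pi_T(\mathcal S)\le\mathbb P(X_1\ne b_0)+\mathbb P(X_T\in\mathcal S,\,X_1=b_0)\le\tfrac23+\tfrac1R.\qquad∎$$

## C Proofs of the Upper Bound and the Iteration Complexity

### C.1 Proof of Theorem 2

Constants now depend on $M,\beta,T$. We may assume $N\ge3$. Derivatives are taken in $t\in[0,T]$ and in normal coordinates.

*Derivative bounds.* Under bounded geometry, the geodesic flow over unit length has uniformly bounded derivatives of each order. By composition, the derivatives of $\operatorname{Exp}_z(V)$ in $(z,V)$ up to order three are at most $e^{C(1+|V|)}$. The inverse of $d\operatorname{Exp}_z$ has norm at most one. So the implicit function theorem gives the corresponding bound for $\operatorname{Log}$.

Let $b\in B(o,R)$ and $r=\operatorname{dist}(o,\Psi_b)$. Then $\operatorname{dist}(z,b)\le\operatorname{dist}(\Psi_b,b)\le R+r$, and $J_b=|\det d\Psi_b|\ge1$. For $0\le j\le2$ it follows that
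$$|\partial^jp_t(z\mid b)|+\Big|\partial^j\Big(p_t(z\mid b)\frac{\operatorname{Log}_zb}{1-t}\Big)\Big|\le e^{C(R+r)}p_t(z\mid b)\le e^{C'(R+r)-\beta r^2}.$$
Put $r_*=C_0\sqrt{R+\log N}$, with $C_0$ so large that the last expression is at most $N^{-4}$ for $r\ge r_*$. Set $\Gamma=e^{C(R+r_*)}$. Integrating over $b$ gives
$$|\partial^jp_t|+|\partial^j(p_tv)|\le\Gamma p_t+N^{-4}.$$
Wherever $p_t\ge N^{-4}$, the field $v$ and the first two derivatives of $v$ and $\log p_t$ are therefore bounded by $\Gamma^C$.

*One step.* Let $h=T/N$ and $\mathcal F(z)=\operatorname{Exp}_z(hv(t,z))$. We may assume $h\le\Gamma^{-C''}$ for a large constant $C''$, since otherwise the theorem is trivial.

Take $z$ with $p_{t+h}(z)\ge N^{-3}$. The bound on the derivative of $\log p$ keeps $p\ge N^{-4}$ on $[t,t+h]\times B(z,c/\Gamma)$. In normal coordinates at $z$, we have $\mathcal F=\mathrm{id}+hv+O(h^2\Gamma^C)$ in $C^1$ on this ball. The contraction principle gives a regular preimage $z'=-hv(t,z)+O(h^2\Gamma^C)$ of $z$.

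By the area formula, for almost every such $z$, the absolutely continuous part of $\mathcal F_\#\pi_t$ has density at least
$$\frac{p_t(z')}{|\det d\mathcal F(z')|}=p_t(z)-h\operatorname{div}(p_tv)(z)+O(h^2\Gamma^C)\,p_t(z).$$
By the continuity equation, the right side equals $p_{t+h}(z)(1+O(h^2\Gamma^C))$. Hence
$$\operatorname{TV}(\mathcal F_\#\pi_t,\pi_{t+h})\le h^2\Gamma^C+\pi_{t+h}\{p_{t+h}<N^{-3}\}.$$
Balls are convex and their volume grows at most exponentially. For large $C_0$, the last term is thus at most
$$N^{-3}\operatorname{vol}B(o,R+r_*)+\mathbb P\big(\operatorname{dist}(X_0,o)>r_*\big)\le N^{-3}\Gamma^C.$$

Pushforwards do not increase TV, so the errors of the $N$ steps add up to at most $\Gamma^C/N$. Finally, $r_*\le C_0(R+\sqrt{\log N})$. ∎

### C.2 Proof of Proposition 4.1

For part 1, apply Theorem 1 with $R=20\eta^{-1}\log N$. Assumption 1 holds for large $N$.

For parts 2 and 3, apply Theorem 1 with $N=\lfloor e^{\eta R/20}\rfloor$. The error exceeds $1/4$, which gives the lower bound on $N^*(R)$. The upper bound follows from Theorem 2. The target of Theorem 1 has $\operatorname{dist}(X_1,o)=R$ almost surely. The hypothesis of part 3 therefore forces $\psi(R)^p\ge N^\gamma/4$. ∎
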